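# Logarithmically Many Random States Predict the State-Dependence of Subgaussian Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Low dependence on the state during learning is useful only if it persists in unseen states. We determine how the number of learning states needed to guarantee this grows with the input dimension $d$. States are drawn independently from an arbitrary distribution, and in each state the input has bounded mean and subgaussian tails. We assume no latent model, general position, overlap or eigengap.

For every twice differentiable translation-invariant kernel, $m$ states predict the kernel dependence of all norm-bounded linear features simultaneously, with expected error $O(\sqrt{\log d/m})$. The standard argument gives $\sqrt{d/m}$. Our rate is minimax optimal in high dimension for the Gaussian kernel and ranks up to $\sqrt d$. At fixed accuracy, $O(\log d)$ states also suffice for every weakly continuous measure of dependence, over neural representations of any width with fixed depth, weight norms and output dimension. The order $\log d$ is necessary even for Gaussian states. The proof embeds every subgaussian law as a bounded operator on a single Hilbert space. The results are statistical, and no efficient algorithm is claimed.

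## 1 Introduction

Inputs are plentiful and states are scarce. A hospital supplies many patients, but a study enrols few hospitals. A theory of out-of-domain generalization must therefore say how many states are needed before dependence measured in learning predicts dependence at inference.

The paper *Linearly Independent Feature Extraction* (LIFE) proposes to treat state-dependence as a matter of degree, and asks that this degree be predictable. It embeds each Gaussian state as a matrix $\Phi$ and ranks features through an eigenproblem. Its condition for faithful processing is that the inference matrix lie within half an eigengap of the learning matrix. This leaves two questions. Can the learning states alone give a guarantee? And does an operator embedding exist beyond Gaussians, where a state is no longer described by two moments?

**Our contribution** is a positive answer to both questions for independently drawn subgaussian states with bounded means. It has three parts.

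**First, an operator embedding.** Up to a universal scaling, a centered subgaussian vector plus an arbitrarily small independent Gaussian noise is exactly a difference of two Gaussian vectors (Theorem 1). Its characteristic function is therefore a quadratic form of a bounded operator, up to a known factor.

**Second, regularity on unseen states.** Matrix concentration applied to these operators controls characteristic functions uniformly on balls, at rate $\sqrt{\log d/m}$ (Theorem 2). The same rate follows for the smooth-kernel dependence of norm-bounded linear features (Theorem 3). At fixed accuracy, the logarithmic number of states extends to all continuous dependence measures, and to networks of fixed depth, norm and output dimension (Theorem 4).

**Third, prediction and sharpness.** At fixed margin and accuracy, $O(\log d)$ states certify the error of every linear classifier on most unseen states (Corollary 2). With fewer than $\log_2 d-1$ states, no learner can reliably find a nearly invariant feature, even when an exactly invariant one exists (Theorem 5).

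## 2 An Operator Embedding for Subgaussian States

Section 2.1 fixes the model and Section 2.2 constructs the embedding. Proofs are in Appendix A, and quoted results are stated in Appendix B.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\gamma_d$ for the standard Gaussian measure. The letters $C,c$ denote positive universal constants.

### 2.1 Subgaussian Stateful Streams

Let $\mathcal G_d$ be the set of laws on $\mathbb R^d$ whose mean $\mu$ satisfies
$$|\mu|\le1,\qquad \mathbb E\,e^{\langle v,x-\mu\rangle}\le e^{|v|^2/2}\quad\text{for all }v\in\mathbb R^d.$$

**DGP-G** (Subgaussian states). A state $l$ is drawn from an arbitrary distribution. Given $l$, the input $x$ has law $P_l\in\mathcal G_d$. The learning states $l_1,\dots,l_m$ are independent copies of $l$.

After a constant rescaling, and provided means are bounded, $\mathcal G_d$ contains:

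- Gaussians with bounded covariance;
- vectors with independent bounded coordinates, in any orthonormal basis;
- Lipschitz images of Gaussian noise;
- arbitrary mixtures of these.

Every state may have its own generator. Two states may be mutually singular and at Wasserstein distance of order $\sqrt d$. A label can be included as a coordinate of $x$.

Unless stated otherwise, the learner knows the laws $P_{l_j}$ exactly. We write $\hat{\mathbb E}$ for the average over the learning states, and
$$\varphi_l(\xi):=\mathbb E[e^{i\langle\xi,x\rangle}\mid l],\qquad \rho:=\sqrt{\frac{\log(2d)}{m}}.$$

### 2.2 From Two Gaussians to One Operator

**Theorem 1** (Two Gaussians and a small noise). *There is a universal $c_0\ge1$ with the following property. Let $x$ be centered with law in $\mathcal G_d$, let $g\sim\gamma_d$ be independent of $x$, and let $\beta\ge1$. Then there is a pair $(z_1,z_2)$ with both marginals $\gamma_d$ such that*
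$$\frac{x}{c_0}+\frac{g}{\beta}\ \overset{\text{law}}{=}\ \beta\,(z_1-z_2).$$

The pair need not be jointly Gaussian. Its marginals are the same for every state, so all information about the state lies in the coupling, which is an operator. The noise is independent, so it can be divided out of the characteristic function. Write $e_a(z):=e^{i\langle a,z\rangle}$.

**Corollary 1** (Subgaussian $\Phi$-embedding). *For every $P\in\mathcal G_d$ and $\beta\ge1$, there is an operator $\Phi$ on $L^2(\gamma_{2d})$ with $\|\Phi\|\le2$ such that the characteristic function of $P$ is*
$$\varphi(\xi)=e^{c_0^2|\xi|^2/(2\beta^2)}\,\langle\Phi e_a,e_a\rangle,\qquad a=c_0\beta\,(\xi,\xi).\tag{1}$$

The vector $e_a$ is concentrated on polynomials of degree $O(1+|a|^2)$. The logarithm of the dimension of that space is $O((1+|a|^2)\log 2d)$, which explains the rates below.

## 3 Regularity on Unseen States

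We first control characteristic functions, then linear features, and finally deep features and information measures.

### 3.1 The Main Inequality

**Theorem 2** (Uniform regularity). *Let $T>0$, let $\varphi_1,\dots,\varphi_m$ be characteristic functions of laws in $\mathcal G_d$, and let $\varepsilon_j$ be independent uniform signs. Then*
$$\mathbb E\sup_{|\xi|\le T}\Big|\frac1m\sum_{j=1}^m\varepsilon_j\big(\varphi_j(\xi)-1\big)\Big|\le C(T+T^2)\rho.\tag{2}$$
*Consequently, under DGP-G,*
$$\mathbb E\sup_{|\xi|\le T}\big|\hat{\mathbb E}\varphi_l(\xi)-\mathbb E\varphi_l(\xi)\big|\le C(T+T^2)\rho.\tag{3}$$
*If $\hat{\mathbb E}\varphi_l$ is replaced by the empirical characteristic function of $n$ independent inputs from each learning state, then (3) holds with the additional term $CT\sqrt{d/(mn)}$.*

Thus the total number of inputs must pay for $d$, while the number of states pays only for $\log d$.

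### 3.2 Linear Features

Let $\nu$ be a probability measure on $\mathbb R^k$ with $s^2:=\int|\omega|^2d\nu<\infty$. By Bochner's theorem, every normalized, twice differentiable, real translation-invariant kernel has the form $\int\cos\langle\omega,u-u'\rangle\,d\nu$ for such a $\nu$. The *kernel dependence* of the features $W^\top x$, for $W\in\mathbb R^{d\times k}$, is
$$S(W):=\int\Big(\mathbb E|\varphi_l(W\omega)|^2-|\mathbb E\varphi_l(W\omega)|^2\Big)\,\nu(d\omega).$$
This is the distributional variance of Muandet et al. (2013). It equals half the mean squared maximum mean discrepancy between the feature laws in two independent states. If $\nu$ has full support, it vanishes exactly when $W^\top x$ is independent of $l$. Define $\hat S$ by replacing $\mathbb E$ with $\hat{\mathbb E}$.

**Theorem 3** (Faithful processing without an eigengap). *Under DGP-G,*
$$\mathbb E\sup_{\|W\|\le1}|\hat S(W)-S(W)|\le C(s+s^2)\sqrt{\frac{\log(2d)}m}.$$
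*Given only $2n$ independent inputs from each learning state, an explicit estimator satisfies the same bound with the additional term $Cs\sqrt{d/(mn)}$.*

The Gaussian kernel $\exp(-|u-u'|^2/2k)$ has $s=1$, so its bound does not depend on the rank. The rank-$k$ subspace that minimizes $\hat S$ has expected excess dependence at most twice the bound. The same holds under any fixed additional constraint on $W$.

### 3.3 Deep Features and Information Measures

Fix $k\ge1$, a depth $L\ge0$, a bound $B\ge1$ and a Lipschitz activation $\sigma$, such as the ReLU.

- A *unit of depth 0* is a function $\langle w,x\rangle+b$ with $|w|,|b|\le B$.
- A *unit of depth $j+1$* is a finite sum $b+\sum_i c_i\sigma(f_i)$, where $|b|+\sum_i|c_i|\le B$ and each $f_i$ is a unit of depth at most $j$.
- A *representation* $\phi$ is a $k$-tuple of units of depth at most $L$. Its width is unrestricted.

By the triangle inequality for the subgaussian Orlicz norm, the law $Q_l$ of $\phi(x)$ given $l$ lies in the weakly compact set
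$$\mathcal L:=\Big\{Q:\int e^{|u|^2/\kappa}\,Q(du)\le2\Big\},$$
where $\kappa$ depends only on $k,L,B,\sigma$. The *profile* $\Theta_\phi$ is the distribution of the random measure $Q_l$. The empirical profile $\hat\Theta_\phi$ gives mass $1/m$ to each $Q_{l_j}$.

**Theorem 4** (All continuous measures). *Let $\Psi$ be a weakly continuous real function on the probability measures on $\mathcal L$, and let $\epsilon>0$. There is $C'=C'(\epsilon,\Psi,k,L,B,\sigma)$ such that, under DGP-G,*
$$m\ge C'\log(2d)\quad\Longrightarrow\quad\mathbb E\sup_\phi|\Psi(\hat\Theta_\phi)-\Psi(\Theta_\phi)|\le\epsilon.$$
*Admissible choices include the mean Wasserstein distance $\mathbb E\,W_1(Q_l,Q_{l'})$ between independent states. After a fixed nondegenerate Gaussian noise is added to the features, they also include the Shannon information with the state and the Jeffreys information used by LIFE.*

Conditional Shannon information between the state and some noisy coordinates, given the others, is a difference of two such measures. It is therefore covered too.

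## 4 Related Work

**Structured environments.** Arjovsky et al. (2019) and Rosenfeld et al. (2021) need a number of environments linear in the dimension to identify invariant predictors. Chen et al. (2022) obtain logarithmically many, and Wang et al. (2022) constantly many, in latent Gaussian models with conditions on the spurious covariances. These works seek exact identification within a generative model. We seek approximate guarantees on random new states under a tail condition.

**Randomly drawn domains.** The sampling model is that of Blanchard et al. (2011) and Muandet et al. (2013). Eastwood et al. (2022) study quantiles of the risk in it. Parulekar et al. (2022) certify approximately invariant feature selectors in linear structural models from $O(d^4)$ interventions. Dwork, Hu and Shao (2025) characterize the number of domains by a shattering dimension and bound it through the VC dimension, which is $d$ for linear classifiers. Under DGP-G, the usual contraction argument gives $T\sqrt{d/m}$ in (3). We know of no earlier bound in this generality that is logarithmic in $d$.

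**Matrix and tensor concentration.** For centered Gaussian states, $\varphi_l$ is a function of a quadratic form, and matrix concentration gives the logarithm directly. The same phenomenon underlies the learnability of quantum states (Aaronson, 2007). General states involve moment tensors of all orders, where concentration is much less understood (Bandeira et al., 2024). Diakonikolas et al. (2025) used Talagrand's comparison theorem to certify moment bounds for a single subgaussian law. Our passage from a pair with fixed marginals to a matrix follows the idea behind lower bounds for two-query codes (Kerenidis and de Wolf, 2004). Briët, Dvir and Gopi (2019) relate codes to failures of uniform convergence, as we do in Proposition 1.

**Sums of Gaussians.** Building on Talagrand and on J. Liu, van Handel (2025) proved that subgaussian vectors are dominated by Gaussians in convex order. Song (2026) split Lipschitz images of Gaussians into two Gaussians by stochastic calculus. Hua, Song and Tudose (2026) showed that three Gaussians represent every suitably scaled subgaussian vector, while two do not suffice in general. Theorem 1 uses their coupling and adapts Song's splitting. A version with noise of constant size is implicit in their proof. Making the noise small is what gives a quadratic dependence on $T$ in Theorem 2, in place of an exponential one.

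## 5 Evaluation as a Guarantee for Out-of-Domain Generalization

Our evaluation is analytical. We derive a guarantee for prediction, then test the rate and the assumptions.

### 5.1 Prediction in Unseen States

For a label $y\in\{-1,1\}$, let $\mathrm{err}^\tau_l(w):=\mathbb P(y\langle w,x\rangle\le\tau\mid l)$.

**Corollary 2** (Margin bound across states). *Suppose $yx$ follows DGP-G, and let $\tau,\epsilon,\delta\in(0,1]$. With probability at least $1-\delta$, for all $|w|\le1$ and $t\in[0,1]$,*
$$\mathbb P_l\big(\mathrm{err}^0_l(w)>t+\epsilon\big)\le\frac{\#\{j:\mathrm{err}^\tau_{l_j}(w)>t\}}m+\frac{C\rho}{\epsilon\tau^2}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

The margin is measured against the fluctuation of one feature. Classical margin bounds measure it against the radius of the inputs, which here can be $\sqrt d$. Some margin is needed, because point masses at the $d$ basis vectors belong to $\mathcal G_d$ and are shattered by halfspaces.

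### 5.2 Sharpness

**Theorem 5** (Lower bounds). *The following hold even for centered Gaussian states with covariances between $I/2$ and $I$.*

*(i) Take the kernel $\exp(-|u-u'|^2/2k)$ and $d\ge16k$. For every estimator $\tilde S$ there is a stream with*
$$\mathbb E\sup_{W^\top W=I_k}|\tilde S(W)-S(W)|\ge c\min\Big\{1,\sqrt{\log(d/k)/m}\Big\}.$$

*(ii) Take $k=1$, and let $\Psi\ge0$ be continuous and vanish exactly on point masses. There is $c_\Psi>0$ with the following property. If $m\le\log_2d-1$, then for every learner that outputs a unit vector $w$, some stream has an exactly invariant unit linear feature and yet $\Psi(\Theta_{\langle w,\cdot\rangle})\ge c_\Psi$ with probability at least $1/2$.*

Part (i) matches Theorem 3 when $d\ge256$, $k\le\sqrt d$ and $m\ge\log d$. Part (ii) shows that the order $\log d$ in Theorem 4 cannot be improved.

Neither assumption in DGP-G can be dropped. Without bounded means, each state could be a point mass at a Gaussian draw. Any $m<d$ states would then be orthogonal to some unit $\xi$, giving deviation $1-e^{-1/2}$ in (3). Nor can second moments replace the tail condition.

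**Proposition 1** (Second moments are not enough). *Let $n>r\ge1$ and $d=2^n$. There is a stream of centered states with covariances at most $I$ such that, for any $m<\binom nr$ learning states,*
$$\sup_{|\xi|\le2^{r+1}\pi}|\hat{\mathbb E}\varphi_l(\xi)-\mathbb E\varphi_l(\xi)|\ge2^{1-r}.$$

Under a covariance bound alone, no fixed power of $\log d$ gives uniform convergence at every radius and accuracy.

## 6 Conclusion and Perspectives

For independently drawn subgaussian states with bounded means, $\Theta(\log d)$ states are necessary and sufficient to predict state-dependence at small fixed accuracy over the feature classes above. The guarantees concern random new states, not adversarial ones. The constant in Theorem 4 comes from compactness and may be very large. Its optimal size, the optimal power of $T$ in Theorem 2, and efficient minimization of $\hat S$ are not settled here.

# Appendices

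## A Proofs

### A.1 Theorem 1

**Reduction.** Take $c_0$ from (F1) and rename $x/c_0$ as $x$, so that $x\le_{\rm cx}g$. The couplings of two standard Gaussians form a weakly compact set, so the desired identity passes to weak limits in the law of $x$.

Let $\mathcal F_n$ be finite $\sigma$-fields increasing to the one generated by $x$. The vectors $(1-1/n)\mathbb E[x\mid\mathcal F_n]$ converge to $x$ in $L^1$. By Jensen's inequality they are dominated in convex order by $(1-1/n)g$. We may therefore assume that (F2) applies to $x$.

**A stochastic integral.** Let $(x,g_0)$ be the coupling in (F2). By (F3), the conditional law of $g_0$ given $x$ is the image of $\gamma_d$ under a 1-Lipschitz map $F_x$ that is the gradient of a convex function. The Jacobian $DF_x$ is almost everywhere symmetric with spectrum in $[0,1]$.

Let $\mathsf B,\mathsf B'$ be standard Brownian motions in $\mathbb R^d$, with $x,\mathsf B,\mathsf B'$ independent. Realize $g_0$ as $F_x(\mathsf B_1)$. Since $\mathbb E[g_0\mid x]=x$, Itô's formula for the heat extension of $F_x$ gives
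$$g_0=x+\int_0^1\Gamma_t\,d\mathsf B_t,\qquad\Gamma_t:=\mathbb E[DF_x(\mathsf B_1)\mid x,\mathsf B_t].$$
Each $\Gamma_t$ is symmetric with spectrum in $[0,1]$. Put $K=\sqrt{\beta^2-1}$. Then $z_1:=(g_0+K\mathsf B'_1)/\beta$ is standard Gaussian, and
$$\beta z_1=x+\int_0^1\big(\Gamma_t\,d\mathsf B_t+K\,d\mathsf B'_t\big).\tag{4}$$

**Splitting the integral.** For $\lambda\in[0,1]$, the planar vector $(\lambda,K)$ has length in $[K,\beta]$. Since $\beta-1/\beta=K^2/\beta\le K$, this length lies between $\beta-1/\beta$ and $\beta+1/\beta$. Completing a triangle with sides $\beta$ and $1/\beta$ gives unit vectors $u(\lambda),v(\lambda)\in\mathbb R^2$, Borel in $\lambda$, such that
$$(\lambda,K)=\beta u(\lambda)+\beta^{-1}v(\lambda).$$
Using the functional calculus of symmetric matrices, define processes started at zero by
$$dU_t=u_1(\Gamma_t)\,d\mathsf B_t+u_2(\Gamma_t)\,d\mathsf B'_t,\qquad dV_t=v_1(\Gamma_t)\,d\mathsf B_t+v_2(\Gamma_t)\,d\mathsf B'_t.$$
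Each has quadratic covariation $tI$, because $u_1^2+u_2^2=v_1^2+v_2^2=1$. By Lévy's characterization, each is a Brownian motion in a filtration that contains $x$ at time zero. Hence $U_1$ and $V_1$ are standard Gaussian, and each is independent of $x$.

Equation (4) now reads $x+V_1/\beta=\beta(z_1-U_1)$. Take $z_2=U_1$. ∎

### A.2 Corollary 1

Apply Theorem 1 to $x-\mu$. Define $M$ on $L^2(\gamma_d)$ by $\langle Mf,h\rangle=\mathbb E f(z_1)\overline{h(z_2)}$. Cauchy–Schwarz gives $\|M\|\le1$. With $a'=c_0\beta\xi$,
$$\langle Me_{a'},e_{a'}\rangle=\mathbb E\,e^{i\langle\xi,\,x-\mu+c_0g/\beta\rangle}=e^{-i\langle\xi,\mu\rangle}\varphi(\xi)\,e^{-c_0^2|\xi|^2/(2\beta^2)}.$$

To restore the mean, let $b=\mu/(c_0\beta)$, let $p$ be the density of $\gamma_d$, and set
$$(Nf)(z)=e^{|b|^2/8}f(z+b)\sqrt{p(z+b)/p(z)}.$$
This is $e^{|b|^2/8}$ times a unitary operator, so $\|N\|\le2$. Since $\int\sqrt{p(z+b)p(z)}\,dz=e^{-|b|^2/8}$, we have $\langle Ne_{a'},e_{a'}\rangle=e^{i\langle\xi,\mu\rangle}$. Take $\Phi=M\otimes N$ and use $e_a=e_{a'}\otimes e_{a'}$. ∎

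### A.3 Theorem 2

Take $\beta=1+T$. Let $\Phi_j$ embed the $j$-th law and let $\Phi_0$ embed the point mass at zero. Put
$$\Delta=\frac1m\sum_j\varepsilon_j(\Phi_j-\Phi_0),\qquad R=\sqrt2\,c_0T(1+T).$$
For $|\xi|\le T$, the prefactor in (1) is at most $e^{c_0^2/2}$, and $|a|\le R$. So (2) follows once we prove
$$\mathbb E\sup_{|a|\le R}|\langle\Delta e_a,e_a\rangle|\le CR\rho.\tag{5}$$
Taking $\xi=0$ in (1) also shows that $\langle\Delta1,1\rangle=0$.

**Concentration in low degree.** Let $\pi_n$ project $L^2(\gamma_{2d})$ onto the Hermite polynomials of degree exactly $n$, and let $\Pi_n=\pi_0+\dots+\pi_n$. The rank of $\Pi_n$ is at most $(2d+1)^n$. Apply (F4) to the compressions of $\Phi_j-\Phi_0$ by $\Pi_{n+n'}$. These have norm at most 4, so
$$\mathbb E\|\Pi_n\Delta\Pi_{n'}\|\le C\sqrt{1+n+n'}\;\rho.\tag{6}$$

Define $q\in(0,1)$ by $q^{-2}=1+1/(1+R^2)$, and set
$$\Lambda=\sum_{n\ge0}q^n\pi_n=\sum_{n\ge0}(1-q)q^n\,\Pi_n,\qquad H=\Lambda\Delta\Lambda.$$
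The weights $(1-q)q^n$ form a probability distribution with mean
$$\frac q{1-q}=\frac{q^{-1}+1}{q^{-2}-1}\le3(1+R^2).$$
Averaging (6) over $n,n'$ with these weights and using Jensen's inequality gives
$$\mathbb E\|H\|\le C(1+R)\rho.\tag{7}$$

**The test vectors.** The Hermite generating function gives $\|\pi_ne_a\|^2=e^{-|a|^2}|a|^{2n}/n!$. For $|a|\le R$, the vector $f_a=\sum_nq^{-n}\pi_ne_a$ therefore satisfies
$$\Lambda f_a=e_a,\qquad\|f_a\|^2=e^{|a|^2/(1+R^2)}\le e,\qquad\langle f_a,1\rangle=e^{-|a|^2/2}.$$
In particular,
$$\|f_a-1\|^2=e^{|a|^2/(1+R^2)}+1-2e^{-|a|^2/2}\le C\min(1,R^2).$$
Since $\Lambda1=1$, we have $\langle H1,1\rangle=0$. Hence
$$|\langle\Delta e_a,e_a\rangle|=|\langle H(f_a-1),f_a\rangle+\langle H1,f_a-1\rangle|\le C\min(1,R)\,\|H\|.$$
With (7) and $(1+R)\min(1,R)\le2R$, this proves (5) and thus (2).

**Random states and finite samples.** Symmetrize the left side of (3), condition on the states, and apply (2). The operators are chosen after conditioning, so they need not depend measurably on the state.

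For the last claim, condition on the states, so that the $mn$ inputs $x_{ji}$ are independent. Apply symmetrization, and then the contraction principle to $\cos(\cdot)-1$ and $\sin(\cdot)$. The additional error is at most
$$\frac{CT}{mn}\,\mathbb E\Big|\sum_{j,i}\varepsilon_{ji}x_{ji}\Big|\le CT\sqrt{\frac{d+1}{mn}},$$
because every law in $\mathcal G_d$ has $\mathbb E|x|^2\le d+1$. ∎

### A.4 Theorem 3

Let $x,x'$ be independent draws from $P_l$. The law of $(x-x')/\sqrt2$ lies in $\mathcal G_d$, and its characteristic function at $\sqrt2\,\xi$ is $|\varphi_l(\xi)|^2$. Thus (3) controls $\hat{\mathbb E}|\varphi_l|^2-\mathbb E|\varphi_l|^2$. It also controls $|\hat{\mathbb E}\varphi_l|^2-|\mathbb E\varphi_l|^2$, since $z\mapsto|z|^2$ is 2-Lipschitz on the unit disc.

As $|W\omega|\le|\omega|$, moving the supremum inside the integral gives
$$\mathbb E\sup_W|\hat S(W)-S(W)|\le C\rho\int(|\omega|+|\omega|^2)\,d\nu\le C(s+s^2)\rho.$$

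Given $2n$ inputs per state, estimate $\mathbb E\varphi_l$ by the empirical characteristic function of all the inputs. Estimate $\mathbb E|\varphi_l|^2$ by the real part of that of the differences of $n$ disjoint pairs in each state. Repeat the argument using the last claim of Theorem 2. ∎

### A.5 Theorem 4

**Approximating networks.** A trigonometric polynomial $\sum_jc_je^{i\langle\xi_j,x\rangle}$ has *size at most $A$* if $\sum_j|c_j|\le A$ and $\max_j|\xi_j|\le A$. Consider a family of functions, ranging over all input dimensions. Call it *tame* if for each $\eta>0$ there is an $A$, independent of the dimension, such that every member $f$ has an approximant $\tilde f$ of size at most $A$ with
$$\sup_{P\in\mathcal G_d}\mathbb E_P|f-\tilde f|\le\eta.$$
By (3), a tame family satisfies
$$\mathbb E\sup_f\big|(\hat{\mathbb E}-\mathbb E)\,\mathbb E_{P_l}f\big|\le2\eta+CA(A+A^2)\rho.\tag{8}$$

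Three observations show that the units of depth at most $L$ form a tame family.

1. Units of depth 0 are tame, since $|t-\sin(\eta t)/\eta|\le\eta t^2$ and $\mathbb E_P\langle w,x\rangle^2\le2B^2$.
2. Tameness is preserved by linear combinations whose coefficients have bounded $\ell_1$ norm, whatever the number of terms.
3. A real tame family stays tame after composition with a fixed Lipschitz $h:\mathbb R\to\mathbb C$. Indeed, we may take $\tilde f$ real, and then its values lie in $[-A,A]$. Choose a polynomial $p$ within $\eta$ of $h$ on this interval. Then $\mathbb E_P|h(f)-p(\tilde f)|\le(1+\mathrm{Lip}\,h)\eta$, and the size of $p(\tilde f)$ is bounded in terms of $p$ and $A$.

**Moments of the profile.** Let $\varphi_Q$ be the characteristic function of $Q$. For fixed $\omega_1,\dots,\omega_r\in\mathbb R^k$, put
$$J(\Theta)=\int\prod_{t=1}^r\varphi_Q(\omega_t)\;\Theta(dQ).$$
At $Q=Q_l$, the integrand is the mean of $\exp(i\sum_t\langle\omega_t,\phi(x_t)\rangle)$, where $x_1,\dots,x_r$ are independent draws from $P_l$.

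The vector $X=(x_1,\dots,x_r)/\sqrt r$ has law in $\mathcal G_{rd}$. The coordinates of $\phi(x_t)$ are units in $X$ with bound $\sqrt rB$. By observations 1–3, these exponentials form a tame family. Hence (8) makes $\mathbb E\sup_\phi|J(\hat\Theta_\phi)-J(\Theta_\phi)|$ as small as we wish once $m/\log(2d)$ is large enough.

**Passing to $\Psi$.** The products $\prod_t\varphi_Q(\omega_t)$ span a unital algebra that is closed under conjugation and separates the points of $\mathcal L$. By Stone–Weierstrass, the continuous functionals $J$ therefore separate profiles.

The pairs of profiles with $|\Psi(\Theta)-\Psi(\Theta')|\ge\epsilon/2$ form a compact set, which is covered by the open sets $\{J(\Theta)\ne J(\Theta')\}$. Choose a finite subcover $J_1,\dots,J_N$. The sum $\sum_i|J_i(\Theta)-J_i(\Theta')|$ is bounded away from zero on that compact set, and $\Psi$ is bounded. So there is a constant $A'$ such that, for all pairs of profiles,
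$$|\Psi(\Theta)-\Psi(\Theta')|\le\frac\epsilon2+A'\sum_{i=1}^N|J_i(\Theta)-J_i(\Theta')|.$$
None of these choices depends on $d$. The previous step proves the bound.

**The examples.** By uniform integrability, $W_1$ is continuous on $\mathcal L\times\mathcal L$.

Let $p_Q$ be the density of $Q$ convolved with the fixed noise. For each $u$, the value $p_Q(u)$ is continuous in $Q$. The tail bound defining $\mathcal L$ gives positive constants $a_1,\dots,a_4$ with
$$a_1e^{-a_2|u|^2}\le p_Q(u)\le a_3e^{-a_4|u|^2}\qquad\text{for all }Q\in\mathcal L.$$
By dominated convergence, $\mathrm{KL}(p_Q\|p_{Q'})$ is jointly continuous. The Jeffreys information is its integral against $\Theta\otimes\Theta$. The Shannon information is $\int\mathrm{KL}(p_Q\|p_{\bar Q})\,\Theta(dQ)$, where the barycenter $\bar Q\in\mathcal L$ is continuous in $\Theta$. All three measures are therefore continuous. ∎

### A.6 Corollary 2

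Fix a smooth $\theta$ with $\mathbf 1_{u\le0}\le\theta(u)\le\mathbf 1_{u\le1}$. Its derivative is smooth and compactly supported, so $\theta'(u)=\int e^{i\omega u}h(\omega)\,d\omega$ for a Schwartz function $h$. Thus
$$\theta(u)-1=\int\frac{e^{i\omega u}-1}{i\omega}\,h(\omega)\,d\omega.$$
Let $R_l(w)=\mathbb E[\theta(y\langle w,x\rangle/\tau)\mid l]$. By (2) with $T=|\omega|/\tau$, the Rademacher average of the class $\{R_l(w)-1:|w|\le1\}$ is at most
$$C\rho\int(\tau^{-1}+|\omega|\tau^{-2})\,|h(\omega)|\,d\omega\le C\rho/\tau^2.$$
Replacing the constant 1 by a variable $t\in[0,1]$ adds at most $m^{-1/2}$.

Put $\chi(u)=\min(1,\max(u,0)/\epsilon)$. Then
$$\mathbf 1\{\mathrm{err}^0_l(w)>t+\epsilon\}\le\chi(R_l(w)-t)\le\mathbf 1\{\mathrm{err}^\tau_l(w)>t\}.$$
By contraction, the class in the middle has Rademacher average at most $C\rho/(\epsilon\tau^2)$. Its values lie in $[0,1]$, so symmetrization and McDiarmid's inequality finish the proof. ∎

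### A.7 Theorem 5

**(i)** Form $N=\lfloor d/k\rfloor\ge16$ blocks of $k$ coordinates. Block $j$ has covariance $(1+b_j)I_k/2$, and leftover coordinates have variance 1. The state consists of independent bits $b_j\sim\mathrm{Ber}(p_j)$. Under hypothesis $i$, set $p_i=1/4+\eta$ and $p_j=1/4$ for $j\ne i$, where
$$\eta=\min\Big\{\tfrac14,\sqrt{\log N/(32m)}\Big\}.$$

If $W_j$ selects block $j$, then
$$S(W_j)=\alpha_k\,p_j(1-p_j),\qquad\alpha_k=\int\big(e^{-|\omega|^2/4}-e^{-|\omega|^2/2}\big)^2\,d\nu,$$
with $\nu=\mathcal N(0,I_k/k)$. The numbers $\alpha_k$ are positive and have a positive limit, so $\alpha_k\ge c$. Block $i$ exceeds the others by $\alpha_k(\eta/2-\eta^2)\ge\alpha_k\eta/4$. An estimate with uniform error below $\alpha_k\eta/8$ therefore identifies $i$.

Each hypothesis has KL divergence at most $16m\eta^2/3\le(\log N)/6$ from the model with all $p_j=1/4$. By Fano's inequality, any test for a uniform $i$ errs with probability at least $1-1/6-1/4>1/2$. For some $i$, the expected error is thus at least $\alpha_k\eta/16$.

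**(ii)** Choose $i$ uniformly from $\{1,\dots,d\}$. A state has covariance $\frac12(I+b_0\,\mathrm{diag}(b_1,\dots,b_d))$, where $b_i=0$ and all other bits are independent and fair. Coordinate $i$ is exactly invariant.

Suppose $w_i^2\le1/2$. The sum $\sum_{j\ge1}w_j^2b_j$ is symmetric about $(1-w_i^2)/2\ge1/4$. So the profile of $\langle w,\cdot\rangle$ gives mass at least $1/2$ to $\mathcal N(0,1/2)$, and mass at least $1/4$ to $\{\mathcal N(0,v):5/8\le v\le1\}$. The profiles with these two properties form a compact set that contains no point mass. On this set, $\Psi\ge c_\Psi>0$.

At most one coordinate has $w_j^2>1/2$, so a learner achieving $\Psi<c_\Psi$ must guess $i$. Reveal all the bits of the learning states. Their likelihood under any $i$ is at most $2^m$ times their likelihood under fair bits. Any guess is therefore correct with probability at most $2^m/d\le1/2$. Some value of $i$ gives the required stream. ∎

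### A.8 Proposition 1

We use the local decoding of Reed–Muller codes. Index the basis vectors $\mathbf e_v$ of $\mathbb R^d$ by $v\in\mathbb F_2^n$, and let the state $l$ be uniform on $\mathbb F_2^n$. Put $q=2^{r+1}-1$. Given $l$, draw a uniform sign $\varepsilon$ and a uniform matrix $V\in\mathbb F_2^{n\times(r+1)}$ independently, and set
$$x=\frac{\varepsilon\sqrt d}{q}\sum_{t\in\mathbb F_2^{r+1}\setminus\{0\}}\mathbf e_{l+Vt}.$$
This vector is centered. Each $l+Vt$ is uniform, so Jensen's inequality gives $\mathbb E[\langle w,x\rangle^2\mid l]\le|w|^2$.

Let $p$ be a multilinear polynomial over $\mathbb F_2$ of degree at most $r$, with values read in $\{0,1\}$. A polynomial of degree at most $r$ sums to zero over $\mathbb F_2^{r+1}$, so $\sum_{t\ne0}p(l+Vt)\equiv p(l)\pmod2$. The vector $\xi=\pi qd^{-1/2}(p(v))_v$ therefore has $|\xi|\le\pi q$ and $\varphi_l(\xi)=(-1)^{p(l)}$.

If $m<\binom nr$, a dimension count gives a nonzero such $p$ that vanishes on every learning state. By the minimum distance of the Reed–Muller code, $p$ equals 1 on at least a fraction $2^{-r}$ of all states. Hence $\hat{\mathbb E}\varphi_l(\xi)=1$, while $\mathbb E\varphi_l(\xi)\le1-2^{1-r}$. ∎

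## B Quoted Results

Write $x\le_{\rm cx}z$ if $\mathbb Ef(x)\le\mathbb Ef(z)$ for every convex $f$. Let $g\sim\gamma_d$.

**(F1)** (van Handel, 2025, Theorem 1.1.) There is a universal $c_0$, which may be taken at least 1, with the following property. If $x$ is centered and $\mathbb P(|\langle v,x\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and all $t\ge0$, then $x\le_{\rm cx}c_0g$. Centered laws in $\mathcal G_d$ meet this hypothesis by Chernoff's bound.

**(F2)** (Hua, Song and Tudose, 2026, Proposition 3.3.) Suppose $x$ takes finitely many values and $x\le_{\rm cx}(1-\eta)g$ for some $\eta\in(0,1)$. Then there is a coupling of $x$ with $g_0\sim\gamma_d$ such that $\mathbb E[g_0\mid x]=x$ and each conditional law of $g_0$ has a smooth, positive, log-concave density with respect to $\gamma_d$.

**(F3)** (Caffarelli, 2000, Theorem 11.) A probability measure with such a density is the image of $\gamma_d$ under a 1-Lipschitz gradient of a convex function.

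**(F4)** (Tropp, 2015, Theorem 4.1.1.) For fixed complex $N\times N$ matrices $A_1,\dots,A_m$ and independent uniform signs $\varepsilon_j$,
$$\mathbb E\Big\|\sum_j\varepsilon_jA_j\Big\|\le\sqrt{2m\log(2N)}\;\max_j\|A_j\|.$$

Symmetrization and the contraction principle are used in their standard forms (Ledoux and Talagrand, 1991).
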